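# Clustering Under Equal-Size Constraints: The Separation Threshold of Sinkhorn-EM and Balanced $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are a standard model for clustering, and they are usually fitted by EM or by Lloyd's algorithm. Both methods can stop at a wrong solution however far apart the components are. Sinkhorn-EM and balanced $k$-means try to prevent this by giving every center the same share of the data. This paper asks how much separation this remedy needs. We consider $k$ equally weighted components in $\mathbb R^d$. When the distances between the means are comparable, we prove that the threshold is $\min\{d,k\}$ up to a logarithmic factor. Spurious local minima exist at separation of order $\min\{d,k\}/\sqrt{\log k}$, and none exist beyond order $\min\{d,k\}\sqrt{\log k}$. For arbitrary configurations, we construct spurious local minima at separation of order $\sqrt{kd/\log k}$, which is polynomial in $k$ even in logarithmic dimension, and we show that order $k\sqrt{\min\{d,k\}\log k}$ always suffices. All of these results hold for the population loss, with both hard and soft assignments.

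## 1 Introduction

A Gaussian mixture generates a data point by choosing one of $k$ hidden components and adding Gaussian noise to its mean. The usual way to estimate the means is to alternate between assigning the data to $k$ centers and moving each center to the average of its data. Soft assignments give the EM algorithm, and hard assignments give Lloyd's algorithm.

Poor assignments and poor centers can sustain each other. Srebro [14] asked whether the likelihood can have bad local maxima even with infinite data and equally weighted spherical components. Jin et al. [6] showed that it can for every $k\ge3$, at arbitrarily large separation. In their examples, one center serves several components while other centers share a single one.

A natural remedy is to require each center to receive exactly a $1/k$ fraction of the data. The assignment step then becomes an optimal transport problem. The resulting methods are Sinkhorn-EM [10, 9] and balanced $k$-means [8], and the same constraint is used in self-supervised learning [1]. Without noise the remedy works perfectly, because an optimal assignment can be taken to be a matching of components to centers. With noise of unit variance, one might expect a separation of order $\sqrt{\log k}$ to be enough, as it is for the local convergence of EM [7]. Existing results do not decide this. They fall into two groups.

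**Unconstrained Assignments:** The structure of bad local optima is described in [13] for $k$-means and in [3] for the likelihood. Two ways to avoid them are known. In one dimension, it is enough to treat the weights as unknown [2]. In higher dimensions, gradient EM with extra components converges globally when the mixture is well separated [16], but it can fail at separation $d^{1/2-\epsilon}$ [15]. These results concern different objectives from ours.

**Balanced Assignments:** Convergence of Sinkhorn-EM to the true means has been proved for two components [10, 9, 4]. The closest work is that of Mena [9], who excludes one family of stationary points for general $k$, in which too many centers fit a group of components. The experiments there deteriorate as $k$ grows, which suggests that other bad optima remain. Luo and Mixon [8] study an averaged landscape of balanced $k$-means and prove recovery guarantees for the stochastic ball model. Mérigot et al. [11] bound the quantization error after a balanced Lloyd step. None of these works locates the separation at which spurious minima disappear.

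This paper determines that separation. Our contributions are as follows.

- **Theoretical Results:** For mixtures whose largest and smallest distances between means are comparable, the threshold is $\min\{d,k\}$, with upper and lower bounds that differ by a factor $O(\log k)$. In high dimensions, balancing can therefore fail at a separation almost linear in $k$. In polylogarithmic dimension, a polylogarithmic separation suffices for these mixtures. When the distances are unrestricted, a separation polynomial in $k$ is both necessary and sufficient.

- **Methodology:** We turn the second-order condition into an inequality about circulations on the bipartite graph of components and centers. A circulation gains energy by moving the centers, and it pays for shifting cell boundaries through the noise. The upper bounds find a profitable circulation by counting dimensions. The lower bound builds a network of thin parallel paths on which no circulation is profitable.

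## 2 Model

Let $k\ge2$, and let $\mu=(\mu_1,\dots,\mu_k)$ be distinct points of $\mathbb R^d$. A data point is
$$X=\mu_I+\xi,\qquad \xi=S_IZ,$$
where $I$ is uniform on $\{1,\dots,k\}$, $Z$ is an independent standard Gaussian vector, and $\|S_i\|_{\rm op}\le1$. We call the mixture *spherical* if every $S_i$ is the identity $\mathrm{Id}$.

Define the separation, the diameter and the aspect ratio by
$$\Delta=\min_{i\ne j}\|\mu_i-\mu_j\|,\qquad R=\max_{i,j}\|\mu_i-\mu_j\|,\qquad \kappa=R/\Delta .$$
Let $r\le\min\{d,k-1\}$ be the dimension of the affine hull of the means, and let $L=\log(2k)$. The letters $C$ and $c$ denote large and small absolute constants, which may change from line to line.

An *assignment* maps each $x\in\mathbb R^d$ to a probability vector $q(x)\in\mathbb R^k$. It is *balanced* if $E q_j(X)=1/k$ for all $j$. For centers $Y=(y_1,\dots,y_k)$ and a temperature $\tau\in[0,1]$, the loss is
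$$F_\tau(Y)=k\min_{q\text{ balanced}}E\sum_j q_j(X)\Big(\tfrac12\|X-y_j\|^2+\tau\log q_j(X)\Big).\tag{1}$$
Up to normalization, $F_1$ is the loss of Sinkhorn-EM and $F_0$ is the loss of balanced $k$-means. Note that $|F_\tau-F_0|\le\tau k\log k$. We write $\|Y\|^2=\sum_j\|y_j\|^2$.

We call $Y$ *accurate* if, after relabeling the centers, $\|y_j-\mu_j\|\le\Delta/10$ for all $j$. A local minimizer that is not accurate is *spurious*. Our goal is to find the values of $\Delta$ for which spurious local minimizers can exist.

## 3 Algorithm

For $\tau>0$, the constraint is enforced by prices $\beta\in\mathbb R^k$. Define scores and responsibilities by
$$g_j(x)=\langle y_j,x\rangle+\beta_j,\qquad q_j(x)=\frac{e^{g_j(x)/\tau}}{\sum_l e^{g_l(x)/\tau}}.$$

> **Algorithm 1: Sinkhorn-EM at temperature $\tau$ [10]**
>
> Repeat:
> 1. Choose $\beta$ so that $Eq_j(X)=1/k$ for all $j$.
> 2. Replace each $y_j$ by $M_j(Y)=k\,E[q_j(X)X]$.

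For $\tau=0$, Step 1 uses a minimizer of (1) instead.

We recall the dual description of the loss; see also [10, 9]. Let
$$G(Y,\beta)=k\tau\,E\log\sum_je^{g_j(X)/\tau}-\sum_j\beta_j,\qquad \Psi(Y)=\min_\beta G(Y,\beta).$$
The function $G$ is smooth and jointly convex. On $\{\sum_j\beta_j=0\}$, it is coercive and has a positive definite Hessian in $\beta$. The minimizing $\beta$ is therefore unique and smooth in $Y$, and its first-order condition is Step 1. The Gibbs variational principle shows that this $q$ attains (1), and that
$$F_\tau(Y)=\tfrac12\|Y\|^2+\tfrac k2E\|X\|^2-\Psi(Y).\tag{2}$$

Let $J$ be drawn from $q(X)$, independently of everything else given $X$. Differentiating gives
$$\nabla\Psi=M,\qquad \nabla^2\Psi(Y)[v,v]=\frac k\tau\min_{b\in\mathbb R^k}E\operatorname{Var}\big(\langle v_J,X\rangle+b_J\mid X\big).\tag{3}$$
Thus Algorithm 1 is gradient descent on $F_\tau$ with step size one, and its Jacobian is $\nabla^2\Psi$.

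## 4 Main Result

### 4.1 Spurious Minima at Large Separation

Our first result shows that balancing can fail on very well separated mixtures.

**Theorem 1.** *Let $H,m\ge2$ be integers, $k=Hm+1$, and $n=\min\{m,\lfloor(d-1)/2\rfloor\}$. Suppose that $n\ge CL$ and*
$$CL^{3/2}\le s\le\frac{c\min\{m,nH\}}{\sqrt L}.$$
*There is a spherical mixture with $s\le\Delta\le1.5s$ and $\kappa\le3H$ such that, for every $\tau\in[0,1]$, $F_\tau$ has a strict local minimizer $Y$ with the following properties.*

1. *One true mean is at distance at least $2\Delta$ from every center.*
2. *$F_\tau(Y)\ge F_\tau(\mu)+cH\Delta^2$.*
3. *If $\tau>0$, then $0\preceq\nabla^2\Psi(Y)\preceq\frac12\mathrm{Id}$, so $Y$ attracts Algorithm 1 from an open set.*

The proof is given in Appendix A.

### 4.2 Absence of Spurious Minima

We call a mixture *benign* if the following three statements hold.

- (a) For every $\tau\in[0,1]$, every local minimizer of $F_\tau$ satisfies $\|Y-\mu\|\le e^{-\Delta^2/100}$ after relabeling.
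- (b) For $\tau>0$, every stationary point either satisfies the same bound or has a Hessian eigenvalue below $-1$.
- (c) If the mixture is spherical, the local minimizers of $F_1$ are exactly the $k!$ orderings of $\mu$.

**Theorem 2.** *Every mixture with $\Delta\ge C\kappa^3r\sqrt L$ is benign.*

The next result does not restrict the aspect ratio.

**Theorem 3.** *Every mixture with $\Delta\ge Ck\sqrt{rL}$ is benign.*

The proofs are given in Appendices B and C.

To compare the theorems, fix $\tau\in[0,1]$. Let $\Delta^*(k,d,\kappa_0)$ be the supremum of $\Delta$ over all spherical mixtures with $\kappa\le\kappa_0$ for which $F_\tau$ has a spurious local minimizer.

**Corollary 1.** *If $k$ is odd, $\min\{d,k\}\ge CL^2$ and $\kappa_0\ge6$, then*
$$\frac{c\min\{d,k\}}{\sqrt L}\ \le\ \Delta^*(k,d,\kappa_0)\ \le\ C\kappa_0^3\min\{d,k\}\sqrt L .$$

The lower bound is Theorem 1 with $H=2$, and the upper bound is Theorem 2.

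**Bounded Aspect Ratio:** The threshold is linear in the dimension until the dimension reaches $k$. For $d\ge k$, spurious minima persist up to separation of order $k/\sqrt{\log k}$, although the components are then almost disjoint.

**Unrestricted Aspect Ratio:** Take $d=2n+1$ and $m=nH$ in Theorem 1, so that $k=nH^2+1$. If $n\ge CL$ and $nH\ge CL^2$, Theorems 1 and 3 give
$$c\sqrt{kd/L}\ \le\ \Delta^*(k,d,\infty)\ \le\ Ck\sqrt{dL}.$$
In dimension $O(\log k)$, spurious minima therefore exist at separation of order $\sqrt k$. The same examples show that Theorem 2 needs a factor at least linear in $\kappa$, up to logarithms.

## 5 Proof Roadmaps

This section states the tools shared by the proofs and explains how they are used. The lemmas are proved in Appendix D. We take $\tau\in(0,1]$ throughout, and reach $\tau=0$ by a limit.

### 5.1 The Assignment Matrix

For given centers, define
$$P_{ij}=\Pr(J=j\mid I=i),\qquad h_{ij}=\log\frac1{P_{ij}},\qquad D_{ij}=\|\mu_i-y_j\|,$$
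$$\zeta_{ij}=E[\xi\mid I=i,J=j],\qquad \bar\mu_j=\sum_iP_{ij}\mu_i .$$
Rows are components and columns are centers. The matrix $P$ is positive and doubly stochastic. By the Birkhoff–von Neumann theorem, there is a random permutation $\sigma$ with $\Pr(\sigma(j)=i)=P_{ij}$.

**Lemma 1.** *We have $\|\zeta_{ij}\|^2\le2h_{ij}$, $\sum_iP_{ij}h_{ij}\le L$ and $\|M_j-\bar\mu_j\|\le\sqrt{2L}$. For every permutation $\sigma$,*
$$\sum_{i,j}P_{ij}\Big(\tfrac12D_{ij}^2-\langle\zeta_{ij},y_j-\mu_i\rangle-h_{ij}\Big)\ \le\ F_\tau(Y)-\tfrac k2E\|\xi\|^2\ \le\ \tfrac12\sum_jD_{\sigma(j)j}^2 .\tag{4}$$

Let $B_{jl}=\|y_j-y_l\|+\sqrt L$. We call a pair $(i,j)$ *tight* if
$$g_j(\mu_i)\ge g_l(\mu_i)-50B_{jl}\sqrt L\quad\text{for all }l.\tag{5}$$

**Lemma 2.**

*(1) For arbitrary centers and prices, suppose that $g_j(\mu_i)\le g_l(\mu_i)-42B_{jl}\sqrt L$ for some $l$. Then there is a vector $w$ with $\|w\|\le\sqrt L$ such that*
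$$\sqrt{q_j(\mu_i+S_iz)}\le(2k)^{-20}e^{\langle w,z\rangle-\|w\|^2/2}\quad\text{for all }z.$$
*In particular, $P_{ij}\le(2k)^{-20}$ unless $(i,j)$ is tight.*

*(2) We can write $P=(1-\epsilon)\tilde P+\epsilon P'$, where $\epsilon\le(2k)^{-8}$, both matrices are doubly stochastic, and $\tilde P$ is supported on tight pairs with $P_{ij}\ge(2k)^{-10}$.*

### 5.2 From Curvature to Circulations

We call $Y$ *weakly stable* if $\|y_j-M_j(Y)\|\le1$ for all $j$ and $\nabla^2\Psi(Y)\preceq2\,\mathrm{Id}$. Every local minimizer is weakly stable. By Lemma 1, weak stability implies
$$\|y_j-\bar\mu_j\|\le3\sqrt L.\tag{6}$$
A *circulation* is a $k\times k$ matrix whose row and column sums are all zero.

**Lemma 3.** *Let $Y$ be weakly stable. There are lengths $\ell_{ij}\ge L$ with the following properties, where $w_{ij}=P_{ij}/\ell_{ij}$. For every $v=(v_1,\dots,v_k)$,*
$$\min_{a,b\in\mathbb R^k}\sum_{i,j}w_{ij}\big(\langle v_j,\mu_i\rangle+b_j-a_i\big)^2\le40\|v\|^2.\tag{7}$$
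*For every circulation $f$,*
$$\sum_j\Big\|\sum_if_{ij}\mu_i\Big\|^2\le40\sum_{i,j}\frac{f_{ij}^2}{w_{ij}}.\tag{8}$$
*Finally, with $U=\sum_{i,j}P_{ij}\langle\zeta_{ij},y_j-\mu_i\rangle$,*
$$\sum_{i,j}P_{ij}\ell_{ij}=kL+\frac\pi2U,\qquad \ell_{ij}\le L+4\max_lD_{il}\sqrt{2\log(4k/P_{ij})}.\tag{9}$$

The left side of (8) is quadratic in the distances between the means, while the lengths are only linear in them. This is why large separation leads to instability. The next lemma reduces Theorems 2 and 3 to a single statement.

**Lemma 4.** *Let $\Delta\ge C\sqrt L$. If every weakly stable $Y$ is accurate for every $\tau\in(0,1]$, then the mixture is benign.*

### 5.3 Spurious Minima: Theorem 1

One component, the source, has no center near it. It sends a $1/m$ share of its mass into each of $m$ parallel paths. Each center on a path accepts this share and passes an equal share of its own component to the next center. One last center, the sink, collects the $m$ shares.

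Consider changing the share on each path $p$ by $\delta_p$. Up to logarithms, this costs $Hms\sum_p\delta_p^2$. The centers on the paths gain $Hs^2\sum_p\delta_p^2$, and the sink gains at most $(m/n)s^2\sum_p\delta_p^2$. The cost dominates when $s\ll\min\{m,nH\}$.

### 5.4 Absence of Spurious Minima: Theorems 2 and 3

For Theorem 2, we show that every inaccurate configuration has sources and sinks of this kind, in equal numbers. The prices limit the paths between them to $O(\kappa^2)$ steps. Each sink has a direction of variance $\Omega(\Delta^2/r)$, which defines a profitable flow. There is one more such flow than there are independent conservation constraints. Some combination of them is therefore a circulation, and it violates (8).

For Theorem 3, the paths may be long. We instead use the random permutation $\sigma$ to bound the radius of each cell in terms of $\sum P_{ij}\ell_{ij}$. A second dimension count bounds this sum in terms of its own square root.

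## 6 Conclusions

We studied the local minima of Sinkhorn-EM and balanced $k$-means on equally weighted Gaussian mixtures. For bounded aspect ratio, spurious minima disappear at separation $\min\{d,k\}$, up to a factor $O(\log k)$. For unrestricted aspect ratio, the threshold is polynomial in $k$, but our bounds differ by a factor $\sqrt k\log k$. The results concern the population loss. They do not say how often a random initialization reaches a spurious minimum below the threshold.

## Appendices: Table of Contents

- Appendix A proves Theorem 1.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3.
- Appendix D proves Lemmas 1–4.

We use two Gaussian estimates throughout. Let $0\le\chi\le1$ be a random variable with mean $\eta>0$, and let $\gamma_1,\dots,\gamma_N$ be centered Gaussians of variance at most one. Then
$$E[\chi\max_t\gamma_t]\le\eta\sqrt{2\log(N/\eta)},\qquad E[\chi|\gamma_1|^a]\le C\eta\log^{a/2}(2/\eta)\quad(a=1,2,3).\tag{10}$$
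The first follows by applying Jensen's inequality to $e^{\lambda\max_t\gamma_t}$ under the density $\chi/\eta$ and optimizing $\lambda$. The second follows by integrating $E[\chi\mathbf 1\{|\gamma_1|>t\}]\le\min\{\eta,2e^{-t^2/2}\}$.

## A Proof of Theorem 1

### A.1 Constructing the Mixture

Choose a uniformly random $n$-element subset $\mathcal N$ of $\mathbb Z_m$. For $p\in\mathbb Z_m$, define the unit vector
$$e_p=n^{-1/2}\big(e^{2\pi\mathrm i p\nu/m}\big)_{\nu\in\mathcal N}\in\mathbb C^n\cong\mathbb R^{2n}.$$
For $p\ne p'$, the real inner product $\langle e_p,e_{p'}\rangle$ is the mean of $n$ samples drawn without replacement from a centered population in $[-1,1]$. By Hoeffding's inequality [5], its absolute value exceeds $0.1$ with probability at most $2e^{-n/200}$. Since $n\ge CL$, we can fix $\mathcal N$ such that
$$|\langle e_p,e_{p'}\rangle|\le0.1\quad(p\ne p'),\qquad \sum_p\langle z,e_p\rangle^2\le\frac mn\|z\|^2\quad\text{for all }z.\tag{11}$$
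The second inequality follows from Parseval's identity. It implies $\|\frac1m\sum_pe_p\|\le n^{-1/2}$.

Let $e_*$ be a unit vector orthogonal to $\mathbb R^{2n}$. There is an orthogonal map $O$ that fixes $e_*$ and sends each $e_p$ to $e_{p+1}$. The means are the source $\mu_0=0$ and the points
$$\mu_{t,p}=s(3t\,e_*+\rho_te_p),\qquad1\le t\le H,\quad p\in\mathbb Z_m,$$
where $\rho_t=2$ for $t<H$ and $\rho_H=1$. Then $1.3s\le\Delta\le1.5s$ and $R\le3.4Hs$. Hence $\kappa\le3H$. Also $R\le4k$, because $s\le m$.

The reference centers are $y^\circ_{t,p}=\mu_{t,p}$ and the sink $y^\circ_{H+1}=3Hs\,e_*$. We call $t$ the *level* and $p$ the *path*. The source and the sink belong to every path, so we write $\mu_{0,p}=\mu_0$ and $y_{H+1,p}=y_{H+1}$.

Let $\mathcal K$ be the set of $Y$ such that $y_{t,p+1}=Oy_{t,p}$ for all $t,p$, and every center is within $s/100$ of its reference position. This set is compact and convex. Every $Y\in\mathcal K$ has Property 1, since all of its centers have norm at least $3.5s$.

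### A.2 Identifying the Tight Pairs

Fix $\tau>0$ and $Y\in\mathcal K$. By uniqueness, the prices depend only on the level. Hence $P$ and the set of tight pairs are invariant under $p\mapsto p+1$.

**Step 1: Tight pairs stay on one path.** Let $1\le t,t'\le H$ and $p\ne p'$. The vector $y_{t',p}-y_{t',p'}$ is orthogonal to $e_*$ and has norm at most $4s$. Therefore
$$g_{t',p}(\mu_{t,p})-g_{t',p'}(\mu_{t,p})=s\rho_t\langle e_p,y_{t',p}-y_{t',p'}\rangle\ge0.88s^2 .$$
Since $s\ge C\sqrt L$, the pair $(\mu_{t,p},y_{t',p'})$ is not tight. We may thus speak of tight pairs of levels.

**Step 2: Tight pairs do not cross.** Suppose that the level pairs $(t_1,t_1')$ and $(t_2,t_2')$ are tight, with $t_1<t_2$ and $t_1'>t_2'$. Put $x=\mu_{t_2,p}-\mu_{t_1,p}$ and $x'=y_{t_1',p}-y_{t_2',p}$. Adding the two inequalities (5) gives
$$\langle x,x'\rangle\le100(\|x'\|+\sqrt L)\sqrt L .$$
This is impossible in each of the following two cases.

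- Suppose $(t_1',t_2')\ne(H+1,H)$. Both $x$ and the reference value of $x'$ lie in the plane of $e_*$ and $e_p$. Their first coordinates are at least $3s$, and their second coordinates are at most $2s$ in absolute value. The cosine of their angle is therefore at least $5/13$, which gives $\langle x,x'\rangle\ge\|x\|\|x'\|/3\ge s\|x'\|$.
- Suppose $(t_1',t_2')=(H+1,H)$ and $(t_1,t_2)=(H-1,H)$. Then $x=s(3e_*-e_p)$ and $\|x'+se_p\|\le s/50$, so $\langle x,x'\rangle\ge0.9s^2$.

**Step 3: Counting.** By Lemma 2(2), some permutation uses only tight pairs. Merge center levels $H$ and $H+1$. By the first case of Step 2, this permutation couples the level counts $(1,m,\dots,m)$ and $(m,\dots,m,m+1)$ without crossings. It therefore induces their unique monotone coupling.

In this coupling, the source goes to level $1$. For $1\le t<H$, exactly one component of level $t$ moves up one level, and the others stay. By the second case of Step 2, the sink cannot receive the component from level $H-1$, so it receives one from level $H$.

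It follows that all the pairs
$$(\mu_{t,p},y_{t,p})\quad(1\le t\le H),\qquad(\mu_{t,p},y_{t+1,p})\quad(0\le t\le H)\tag{12}$$
are tight. No other pair is tight. Indeed, a level pair $(t,t')$ with $t'\ge t+2$ crosses $(t+1,t+1)$, and one with $t'\le t-1$ crosses $(t-1,t)$. Step 2 excludes both.

### A.3 Finding a Fixed Point

By Lemma 2, the entries of $P$ outside (12) are at most $(2k)^{-20}$. The $m$ tight entries in the source row are equal. We now use the row and column sums successively along a path. Up to an error of $(2k)^{-17}$, the pairs of the first kind in (12) have $P_{ij}=1-1/m$, and those of the second kind have $P_{ij}=1/m$.

Lemma 1 and (11) then give
$$\|M_j(Y)-y_j^\circ\|\le\sqrt{2L}+5s/m+s/\sqrt n\le s/100 .$$
The map $M$ is continuous and respects the symmetry, so it maps $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point $Y\in\mathcal K$.

### A.4 Bounding the Curvature

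We show that, uniformly in $\tau$,
$$F_\tau(Y+v)\ge F_\tau(Y)+\tfrac14\|v\|^2\qquad\text{whenever }\|v\|\le ck^{-3}.\tag{13}$$
The perturbation $v$ need not be symmetric.

**Step 1: Choosing the prices.** Let $z_p=s\langle v_{H+1},e_p\rangle$, and define
$$\phi_{t,p}(x)=\langle v_{t,p},x-\mu_{t,p}\rangle+\frac tHz_p,\qquad\phi_{H+1}(x)=\langle v_{H+1},x-y^\circ_{H+1}\rangle .$$
For $\theta\in[0,1]$, let $\Phi(\theta)$ be the value of $G$ at the scores $g+\theta\phi$, whose slopes are $Y+\theta v$. Then
$$\Phi(0)=\Psi(Y),\qquad\Phi'(0)=\langle Y,v\rangle,\qquad\Phi(1)\ge\Psi(Y+v).$$
By (2), it suffices to show that $\Phi''\le\|v\|^2/2$. This also proves Property 3.

In the remaining steps, the scores, centers, responsibilities and $P$ refer to the parameter $\theta$. "Tight" still refers to the list (12). Write $E_i$ for expectation given $I=i$.

For the component $i=(t,p)$, put $\psi_{ij}=\phi_j-(t/H)z_p$ and $\alpha_{ij}=\psi_{ij}(\mu_i)$. Then $|\alpha_{ij}|\le Ck\|v\|$. The variance of $\phi_J$ given $X$ equals $\sum_{j<l}q_jq_l(\psi_{ij}-\psi_{il})^2$, so
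$$\Phi''(\theta)\le\frac2\tau\sum_{i,j}E_i\big[q_j(1-q_j)\psi_{ij}^2\big].\tag{14}$$

**Step 2: Pairs that are not tight.** Distinct centers are at least $0.9s\ge1$ apart. Let $j\neq l$, let $x_0$ be any point, and let $\psi$ be affine. Integrating first in the direction of $y_j-y_l$ gives
$$\frac1\tau E\Big[\big(e^{-|g_j-g_l|/(2\tau)}\psi^2\big)(x_0+Z)\Big]\le C\big(\psi(x_0)^2+\|\nabla\psi\|^2\big).\tag{15}$$
Here we used that $(1+t^2)e^{-t^2/2}$ is bounded and that $\int e^{-|t|/(2\tau)}dt=4\tau$. We also have $q_jq_l\le e^{-|g_j-g_l|/\tau}$. This has two consequences.

First, Cauchy–Schwarz and (15) give
$$\Big|\frac{dP_{ij}}{d\theta}\Big|\le\frac1\tau\sum_{l\ne j}E_i\big[q_jq_l|\phi_j-\phi_l|\big]\le Ck^2\|v\|\le\frac1{2m}.$$
Every tight pair therefore keeps $\min\{P_{ij},1-P_{ij}\}\le2/m$.

Second, a pair $(i,j)$ that is not tight still meets the hypothesis of Lemma 2(1), because $50>42$ and $v$ is small. Use $q_jq_l\le\sqrt{q_j}\,e^{-|g_j-g_l|/(2\tau)}$. The exponential factor in Lemma 2(1) shifts the mean of $Z$ by $w$, so (15) yields
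$$\frac1\tau E_i\big[q_jq_l\psi_{ij'}^2\big]\le Ck^{-18}\|v\|^2\qquad\text{for all }l\ne j\text{ and all }j'.\tag{16}$$

**Step 3: Tight pairs.** For a tight pair $(i,j)$, there is a unit vector $u$ with $\langle u,y_j-y_l\rangle\ge s/2$ for every other center $l$ that is tight with $i$. At the source, take $u=e_p$ for $j=(1,p)$. At every other component there is only one such $l$, and we take the direction of $y_j-y_l$. Hence
$$\partial_uq_j=\frac1\tau\sum_lq_jq_l\langle u,y_j-y_l\rangle\ge\frac s{2\tau}q_j(1-q_j)-\frac{Ck}\tau\sum_{l:\,(i,l)\text{ not tight}}q_jq_l .$$
Gaussian integration by parts gives
$$E_i[\psi_{ij}^2\,\partial_uq_j]=E_i\big[q_j\big(\langle u,Z\rangle\psi_{ij}^2-2\psi_{ij}\langle u,v_j\rangle\big)\big].$$
The same identity holds with $q_j-1$ in place of $q_j$ on the right. We apply (10) to whichever of $q_j$ and $1-q_j$ has mean at most $2/m$. Together with (16), this gives
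$$\frac1\tau E_i\big[q_j(1-q_j)\psi_{ij}^2\big]\le\frac C{ms}\big(\alpha_{ij}^2\sqrt L+\|v_j\|^2L^{3/2}\big)+Ck^{-16}\|v\|^2 .$$

**Step 4: Summing.** Among tight pairs, $\alpha_{ij}$ vanishes except at $(\mu_{t,p},y_{t+1,p})$ with $t<H$. For these pairs, $|\alpha_{ij}|\le4s\|v_{t+1,p}\|+|z_p|/H$. By (11),
$$\sum_{\text{tight}}\alpha_{ij}^2\le Cs^2\Big(1+\frac m{nH}\Big)\|v\|^2 .$$
Each center belongs to at most $m$ tight pairs. Substituting into (14) and using the conditions on $s$ and $n$, we obtain
$$\Phi''(\theta)\le C\Big(\frac{s\sqrt L}m+\frac{s\sqrt L}{nH}+\frac{L^{3/2}}s+k^{-14}\Big)\|v\|^2\le\tfrac12\|v\|^2 .$$
This proves (13).

### A.5 The Loss Gap and Zero Temperature

Apply the lower bound in (4) at $Y$ and the upper bound at $\mu$. Since $D\sqrt{2h}\le D^2/4+2h$,
$$F_\tau(Y)-F_\tau(\mu)\ge\sum_{i,j}P_{ij}\big(\tfrac14D_{ij}^2-3h_{ij}\big).$$
The values of $P$ in Section A.3 give $\sum P_{ij}D_{ij}^2\ge Hs^2/2$ and $\sum P_{ij}h_{ij}\le CHL$. Property 2 follows.

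Finally, let $\tau\downarrow0$ along a sequence whose fixed points converge in $\mathcal K$. Since $F_\tau\to F_0$ uniformly, both (13) and Property 2 pass to the limit. ∎

## B Proof of Theorem 2

If $\kappa>k$, the hypothesis of Theorem 3 holds, so we may assume that $\kappa\le k$. Let $Y$ be weakly stable. By Lemma 4, it suffices to show that $Y$ is accurate.

By (6), all distances $D_{ij}$ and $\|y_j-y_l\|$ are at most $2R$. Take $\tilde P$ from Lemma 2, and put $\tilde\mu_j=\sum_i\tilde P_{ij}\mu_i$. Then
$$\|y_j-\tilde\mu_j\|\le3\sqrt L+\epsilon R\le\Delta/20 .$$
We also have $\tilde P\le2P$. By (9),
$$w_{ij}\ge\frac{\tilde P_{ij}}{CR\sqrt L}\quad\text{for all }i,j.\tag{17}$$

### B.1 Sources and Sinks

Call a center $j$ *settled* if some component $i$ has $\tilde P_{ij}\ge2/3$ and $D_{ij}\le\Delta/10$. This component is its *home*, written $i(j)$. Different settled centers have different homes, because the rows sum to one.

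Call the remaining centers *sinks*, and call the components that are not homes *sources*. The two sets have the same size $N$. If $N=0$, then $Y$ is accurate. We assume that $N\ge1$ and derive a contradiction.

Every sink $j$ satisfies
$$\sum_i\tilde P_{ij}\|\mu_i-\tilde\mu_j\|^2\ge\Delta^2/600 .$$
Indeed, if all entries of column $j$ are below $2/3$, this variance is at least $\frac12\Delta^2(1-\sum_i\tilde P_{ij}^2)\ge\Delta^2/6$. Otherwise, the dominant component is at least $\Delta/20$ from $\tilde\mu_j$, and its term alone gives the bound.

The corresponding covariance matrix has rank at most $r$. Hence there is a unit vector $u_j$ such that $x_j(i)=\langle u_j,\mu_i-\tilde\mu_j\rangle$ satisfies
$$\sum_i\tilde P_{ij}x_j(i)=0,\qquad\lambda_j:=\sum_i\tilde P_{ij}x_j(i)^2\ge\frac{\Delta^2}{600r}.\tag{18}$$

### B.2 Paths from Sinks to Sources

For each sink $j$, define a random walk on the components. It starts at $i_0=i$ with probability $\tilde P_{ij}$. From a home $i(l)$, it moves to $i'\ne i(l)$ with probability $\tilde P_{i'l}/(1-\tilde P_{i(l)l})$. It stops at a source. A home with $\tilde P_{i(l)l}=1$ is never entered, so the walk is well defined.

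**Step 1: The paths are short.** Put $\omega_l=\beta_l+\frac12\|y_l\|^2$, so that
$$\tfrac12D_{il}^2-\omega_l=\tfrac12\|\mu_i\|^2-g_l(\mu_i).$$
Define the potential $\varphi_i=\min_l(\frac12D_{il}^2-\omega_l)$. Any two potentials differ by at most $2R^2$.

Suppose that the walk can move from $i(l)$ to $i'$. Then $(i',l)$ is tight and $D_{i'l}\ge0.9\Delta$. Therefore
$$\varphi_{i'}-\varphi_{i(l)}\ge\tfrac12\big(D_{i'l}^2-D_{i(l)l}^2\big)-150R\sqrt L\ge\Delta^2/4 .$$
The walk thus never repeats a component, and it stops after at most $8\kappa^2$ moves.

Encode a walk by a matrix $\chi$. Put $+1$ at $(i_0,j)$. For each move from $i(l)$ to $i'$, put $-1$ at $(i(l),l)$ and $+1$ at $(i',l)$. This matrix has at most $17\kappa^2$ nonzero entries. Column $j$ and the row of the final source sum to one. All other rows and columns sum to zero.

**Step 2: The paths respect the capacities.** Write $E^j$ for expectation over the walk from sink $j$. We claim that
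$$\sum_{j\text{ sink}}E^j|\chi_{il}|\le\tilde P_{il}\quad\text{for all }i,l.\tag{19}$$

Let $\nu_i$ be the sum, over all sinks, of the probability of visiting $i$. We show that $\nu_{i(l)}\le1-\tilde P_{i(l)l}$, by induction in increasing order of potential. For $i=i(l)$,
$$\nu_i=\sum_{j\text{ sink}}\tilde P_{ij}+\sum_{\substack{l'\ne l\text{ settled}\\ \tilde P_{il'}>0}}\nu_{i(l')}\frac{\tilde P_{il'}}{1-\tilde P_{i(l')l'}}\le\sum_{j\ne l}\tilde P_{ij}=1-\tilde P_{il}.$$
This gives (19) for the entries that carry $+1$. For a home entry, the left side of (19) is $\nu_{i(l)}\le1/3\le\tilde P_{i(l)l}$.

### B.3 Constructing a Circulation

For coefficients $t=(t_j)$ indexed by the sinks, let
$$f=\sum_{j\text{ sink}}t_j\,E^j[x_j(i_0)\chi].$$
By (18), all column sums of $f$ vanish. The row sums vanish outside the $N$ sources, and they add up to zero. Making $f$ a circulation therefore imposes at most $N-1$ linear conditions on $N$ unknowns. Choose a solution $t\ne0$.

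For a sink $j$, we have $f_{ij}=t_j\tilde P_{ij}x_j(i)$. Hence $\langle u_j,\sum_if_{ij}\mu_i\rangle=t_j\lambda_j$. On the other hand, Cauchy–Schwarz and (19) give
$$f_{il}^2\le\tilde P_{il}\sum_{j\text{ sink}}t_j^2\,E^j\big[x_j(i_0)^2|\chi_{il}|\big].$$
Substituting these two facts and (17) into (8), we obtain
$$\sum_jt_j^2\lambda_j^2\le CR\sqrt L\,\kappa^2\sum_jt_j^2\lambda_j .$$
Thus some sink has $\lambda_j\le C\kappa^3\Delta\sqrt L$. By (18), $\Delta\le C\kappa^3r\sqrt L$. This contradicts the hypothesis when its constant is large enough. ∎

## C Proof of Theorem 3

Let $Y$ be weakly stable. By Lemma 4, it again suffices to show that $Y$ is accurate. Put
$$\Lambda=\sum_{i,j}P_{ij}\ell_{ij},\qquad W=\sum_{i,j}P_{ij}D_{ij},\qquad V=\sum_{i,j}P_{ij}D_{ij}^2 .$$
Note that $\Lambda\ge kL$.

### C.1 Bounding the Radius of One Cell

Fix a center $j$ and a subspace $\mathcal E$, with orthogonal projection $\Pi$. We claim that
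$$\sum_iP_{ij}\|\Pi(\mu_i-\bar\mu_j)\|\le2\sqrt{40\Lambda\dim\mathcal E}.\tag{20}$$

Apply (7) with $v_l=0$ for $l\ne j$, and with $v_j$ running through an orthonormal basis of $\mathcal E$. We obtain vectors $a_i,b_l\in\mathcal E$ such that the residuals
$$\delta_{il}=\mathbf 1\{l=j\}\Pi\mu_i+b_l-a_i$$
satisfy $\sum w_{il}\|\delta_{il}\|^2\le40\dim\mathcal E$. For every permutation $\sigma$, the vectors $a_i$ and $b_l$ cancel in the identity
$$\Pi(\mu_{\sigma(j)}-\bar\mu_j)=\sum_l\delta_{\sigma(l)l}-\sum_{i,l}P_{il}\delta_{il}.$$
Take norms, and average over the Birkhoff–von Neumann permutation. The left side of (20) is then at most $2\sum P_{il}\|\delta_{il}\|$. Cauchy–Schwarz proves the claim.

### C.2 Bounding the Sum of the Radii

Let $\hat\mu_j$ be the mean of the $\mu_i$ with weights $w_{ij}$, and define
$$Q_j=\sum_iw_{ij}(\mu_i-\hat\mu_j)(\mu_i-\hat\mu_j)^{\top}.$$
Let $\mathcal E_j$ be the span of the eigenvectors of $Q_j$ with eigenvalues above $40$. We claim that $\sum_j\dim\mathcal E_j\le k-1$.

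For $v_j\in\mathcal E_j$, the matrix $f_{ij}=w_{ij}\langle v_j,\mu_i-\hat\mu_j\rangle$ has zero column sums. Its row sums impose at most $k-1$ independent conditions. If the claim failed, some $v\ne0$ would make $f$ a circulation. Then (8) would read
$$\sum_j\|Q_jv_j\|^2\le40\sum_j\langle v_j,Q_jv_j\rangle,$$
which contradicts the choice of $\mathcal E_j$.

By (20), the components in the spaces $\mathcal E_j$ contribute at most $2k\sqrt{40\Lambda}$ to $\sum P_{ij}\|\mu_i-\bar\mu_j\|$. Let $\Pi_j^\perp$ project onto $\mathcal E_j^\perp$. Since $Q_j$ has rank at most $r$, the remaining components contribute at most
$$2\sum_{i,j}P_{ij}\|\Pi_j^\perp(\mu_i-\hat\mu_j)\|\le2\sqrt{\Lambda\cdot40kr}.$$
Using $r\le k$ and (6), we conclude that
$$W\le Ck\sqrt\Lambda.\tag{21}$$

### C.3 Bounding the Total Length

Some permutation satisfies $\sum_jD_{\sigma(j)j}\le W$. For this permutation, (4) gives $V\le W^2+2U+2kL$. Lemma 1 gives $U\le\sqrt{2kLV}$. Hence $\sqrt V\le Ck\sqrt\Lambda$.

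Next, $U\le\sum P_{ij}D_{ij}\sqrt{2h_{ij}}$. The entries with $P_{ij}\ge(2k)^{-4}$ contribute at most $W\sqrt{8L}$. By Cauchy–Schwarz, the other entries contribute at most
$$\sqrt{V\cdot k^2\cdot8L(2k)^{-4}}\le\sqrt{VL}.$$
Now (9) and (21) give $\Lambda\le kL+Ck\sqrt{L\Lambda}$. Therefore $\Lambda\le Ck^2L$.

Apply (20) to the $r$-dimensional span of the differences of the means. Together with (6), this gives
$$\sum_iP_{ij}D_{ij}\le Ck\sqrt{rL}\le\Delta/10\quad\text{for every }j.$$
Thus each center is within $\Delta/10$ of some mean. All other means are at least $0.9\Delta$ away, so the nearest one carries at least $8/9$ of the column. Since the rows sum to one, different centers have different nearest means. Hence $Y$ is accurate. ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

The bound on $\zeta_{ij}$ is (10) with $N=1$ and $\chi=q_j(\mu_i+S_iZ)$. Each column of $P$ is a probability vector, so its entropy is at most $\log k$. The third bound follows from $M_j=\bar\mu_j+\sum_iP_{ij}\zeta_{ij}$.

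Expanding the square in (1) gives
$$F_\tau(Y)-\tfrac k2E\|\xi\|^2=\sum_{i,j}P_{ij}\big(\tfrac12D_{ij}^2-\langle\zeta_{ij},y_j-\mu_i\rangle\big)-\tau k\operatorname{Ent}(J\mid X),$$
where $\operatorname{Ent}$ is Shannon entropy. We have
$$k\operatorname{Ent}(J\mid X)=k\operatorname{Ent}(J\mid X,I)\le k\operatorname{Ent}(J\mid I)=\sum_{i,j}P_{ij}h_{ij}.$$
This proves the lower bound in (4). For the upper bound, use the balanced assignment $q_j(x)=\Pr(I=\sigma(j)\mid X=x)$ in (1), and drop its nonpositive entropy term. ∎

### D.2 Proof of Lemma 2

(1) Put $\lambda=\sqrt L/(2B_{jl})$, so that $\lambda\le1/2\le1/(2\tau)$. Then
$$\sqrt{q_j}\le\min\{1,e^{(g_j-g_l)/(2\tau)}\}\le e^{\lambda(g_j-g_l)}.$$
At $\mu_i+S_iz$, the exponent is at most $-21L+\langle w,z\rangle$, where $w=\lambda S_i^\top(y_j-y_l)$. Since $\|w\|^2\le L/4$, the stated bound follows. Taking expectations and using $q_j\le\sqrt{q_j}$ gives the bound on $P_{ij}$.

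(2) The Birkhoff–von Neumann permutation uses an entry with $P_{ij}<(2k)^{-10}$ with probability $\epsilon\le k^2(2k)^{-10}$. Let $\tilde P$ be the mean of its permutation matrix, conditioned on using no such entry. The remaining entries are tight by (1). ∎

### D.3 Proof of Lemma 3

We use the Gaussian rotation of Maurey and Pisier [12]. Let $Z'$ be a standard Gaussian vector independent of $(I,Z,J)$, and put
$$X_\theta=\mu_I+S_I(Z\cos\theta+Z'\sin\theta),\qquad0\le\theta\le\pi/2 .$$
For each $\theta$, the pair $(I,X_\theta)$ has the law of $(I,X)$. Given $I$, the derivative $\dot X_\theta$ is centered and independent of $X_\theta$. We write $\operatorname{Var}_\theta$ and $\operatorname{Cov}_\theta$ for moments over an index $l$ drawn from $q(X_\theta)$. All integrals below run over $[0,\pi/2]$.

**Step 1: Defining the lengths.** Let
$$\Gamma=\frac1\tau\int\operatorname{Var}_\theta\langle y_l,\dot X_\theta\rangle\,d\theta,\qquad\ell_{ij}=L+E[\Gamma\mid I=i,J=j].$$
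Put $\bar y(x)=\sum_lq_l(x)y_l$. We have $\nabla q_l=q_l(y_l-\bar y)/\tau$ and $\ddot X_\theta=-(X_\theta-\mu_I)$. Therefore
$$\Gamma=\Big[\langle\bar y(X_\theta)-\mu_I,\dot X_\theta\rangle\Big]_0^{\pi/2}+\int\langle\bar y(X_\theta)-\mu_I,X_\theta-\mu_I\rangle\,d\theta .$$
The boundary terms have mean zero, and the integrand has mean $U/k$. This proves the first part of (9).

The same identity bounds $\Gamma$ by four times the maximum of the $4k$ variables $\pm\langle y_l-\mu_I,S_IZ\rangle$ and $\pm\langle y_l-\mu_I,S_IZ'\rangle$. The second part of (9) follows from (10).

**Step 2: Proving (7).** Given $v$, let $b$ attain the minimum in (3). Define
$$\phi_l(x)=\langle v_l,x\rangle+b_l,\qquad\bar\phi=\sum_lq_l\phi_l,\qquad\bar v=\sum_lq_lv_l,$$
$$A=\frac1\tau\int\operatorname{Var}_\theta\,\phi_l(X_\theta)\,d\theta,\qquad T=\int\langle\bar v(X_\theta),\dot X_\theta\rangle\,d\theta .$$
Weak stability, $\tau\le1$ and balance give
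$$kE(\phi_J(X)-\bar\phi(X))^2\le2\|v\|^2,\qquad kEA\le\pi\|v\|^2,\qquad kET^2\le\frac{\pi^2}4\|v\|^2 .$$
Moreover,
$$\frac d{d\theta}\bar\phi(X_\theta)=\frac1\tau\operatorname{Cov}_\theta\big(\phi_l(X_\theta),\langle y_l,\dot X_\theta\rangle\big)+\langle\bar v(X_\theta),\dot X_\theta\rangle .$$
By Cauchy–Schwarz, $|\bar\phi(X)-\bar\phi(X_{\pi/2})|\le\sqrt{\Gamma A}+|T|$.

Let $a_i=E[\bar\phi(X)\mid I=i]$, and write $E_{ij}$ for expectation given $I=i$ and $J=j$. Since $Z'$ is independent of $(I,J)$, we have $a_i=E_{ij}\bar\phi(X_{\pi/2})$. Thus
$$\langle v_j,\mu_i\rangle+b_j-a_i=E_{ij}[\phi_J(X)-\bar\phi(X)]+E_{ij}[\bar\phi(X)-\bar\phi(X_{\pi/2})]-\langle v_j,\zeta_{ij}\rangle .$$
The square of this quantity is at most
$$4\Big(E_{ij}(\phi_J(X)-\bar\phi(X))^2+\ell_{ij}E_{ij}A+E_{ij}T^2+2h_{ij}\|v_j\|^2\Big).$$
Multiply by $P_{ij}/\ell_{ij}$ and sum. By Lemma 1 and $\ell_{ij}\ge L\ge1$, the total is at most
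$$4(2+\pi+\pi^2/4+2)\|v\|^2\le40\|v\|^2 .$$

**Step 3: Proving (8).** Given a circulation $f$, take $v_j=\sum_if_{ij}\mu_i$. For all $a$ and $b$,
$$\|v\|^2=\sum_{i,j}f_{ij}\big(\langle v_j,\mu_i\rangle+b_j-a_i\big).$$
Cauchy–Schwarz and (7) complete the proof. ∎

### D.4 Proof of Lemma 4

Let $\mathcal B=\{Y:\|y_j-\mu_j\|\le\Delta/10\text{ for all }j\}$, and write $\Delta_{ij}=\|\mu_i-\mu_j\|$.

**Step 1: Little mass is misassigned in $\mathcal B$.** Let $Y\in\mathcal B$ and $\tau>0$. Apply (4) with the identity permutation. Since $\sum_jP_{ij}\zeta_{ij}=0$ and $P_{ii}h_{ii}\le1-P_{ii}$,
$$\sum_{i\ne j}P_{ij}\Big(\tfrac12(D_{ij}^2-D_{ii}^2)-\langle\zeta_{ij},y_j-y_i\rangle-h_{ij}-1\Big)\le0 .$$
The first term in parentheses is at least $0.4\Delta_{ij}^2$. The inner product is at most $1.2\Delta_{ij}\sqrt{2h_{ij}}\le0.1\Delta_{ij}^2+7.2h_{ij}$. Hence
$$\sum_{i\ne j}P_{ij}\big(0.3\Delta_{ij}^2-8.2h_{ij}-1\big)\le0 .$$
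The inequality $\log x\le x$ gives $P_{ij}h_{ij}\le P_{ij}\Delta_{ij}^2/82+e^{-\Delta_{ij}^2/82}$. Combining these bounds yields
$$\varepsilon:=\sum_{i\ne j}P_{ij}(\Delta_{ij}^2+h_{ij}+1)\le Ck^2e^{-\Delta^2/82}.$$
We also have
$$M_j-\mu_j=\sum_{i\ne j}P_{ij}(\mu_i-\mu_j+\zeta_{ij})-\sum_{l\ne j}P_{jl}\zeta_{jl}.$$
Since $\Delta\ge C\sqrt L$, it follows that
$$\|M(Y)-\mu\|\le C\varepsilon\le e^{-\Delta^2/100}\quad\text{on }\mathcal B.\tag{22}$$
A stationary point with $\nabla^2F_\tau\succeq-\mathrm{Id}$ is weakly stable, hence accurate. Thus (22) proves (b), and it proves (a) for $\tau>0$.

**Step 2: Zero temperature.** Let $Y$ minimize $F_0$ on a small closed ball centered at $Y$. Let $Y_\tau$ minimize $F_\tau(\cdot)+\frac12\|\cdot-Y\|^2$ on that ball. Since $F_\tau\to F_0$ uniformly, $Y_\tau\to Y$.

For small $\tau$, the point $Y_\tau$ is therefore interior. This gives $\nabla F_\tau(Y_\tau)=Y-Y_\tau\to0$ and $\nabla^2F_\tau(Y_\tau)\succeq-\mathrm{Id}$. So $Y_\tau$ is weakly stable, and hence accurate. Apply (22) along a subsequence with a fixed relabeling. Since $Y_\tau-M(Y_\tau)\to0$, this proves (a) for $\tau=0$.

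**Step 3: Exact recovery.** Let $\tau=1$ and $Y\in\mathcal B$. In (3), choose $b$ so that the affine functions are $\phi_j(x)=\langle v_j,x-\mu_j\rangle$. Given $X$, the indices $I$ and $J$ are independent. Therefore
$$\nabla^2\Psi[v,v]\le kE\big(\phi_J(X)-\phi_I(X)\big)^2=kE\big(\langle v_J,\mu_I-\mu_J\rangle+\langle v_J-v_I,\xi\rangle\big)^2 .$$
The last expression vanishes when $I=J$. By (10), it is at most $C\varepsilon\|v\|^2\le\|v\|^2/2$. Hence $F_1$ is strongly convex on the convex set $\mathcal B$.

For a spherical mixture, take $Y=\mu$ and $\beta_j=-\|\mu_j\|^2/2$. Then $q$ is the posterior law of $I$, so it is balanced and $M(\mu)=\mu$. Thus $\mu$ is a local minimizer, and it is the only stationary point in $\mathcal B$. Together with (a), this proves (c). ∎
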